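\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,xspace,thm-restate,tikz}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\CI}{\textsf{CI}\xspace}
\newcommand{\DT}{\textsf{DT}\xspace}
\newcommand{\DTSO}{\textsc{DTSO}\xspace}
\newcommand{\DTDO}{\textsc{DTDO}\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dm}{\delta_{max}}

\title{Learning Small Decision Trees with Outliers:\\ Tight Bounds in the Number of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \DTSO and \DTDO, we are given $n$ examples over $p$ features and seek a decision tree of size at most $s$ or depth at most $d$, respectively, that misclassifies at most $t$ of them. Dynamic programming over boxes solves both problems with exponent $2p+1$. When $t=0$, bounding the size of the tree lowers the exponent to $1+o(1)$. Gahlawat and Zehavi asked whether the problems remain fixed-parameter tractable in $s+p$ and $d+p$ for arbitrary $t$. We show that, with outliers, bounding the tree gives essentially nothing. For every $p\geq 2$, the exponent $2p+1$ is optimal for trees of constant size: unconditionally among $(\min,+)$ dynamic programs, and among combinatorial algorithms under the combinatorial clique hypothesis. For unrestricted algorithms, we solve \DTSO in time $\OO(s^2n^{2p+0.69})$, and show that time $s^{\OO(1)}n^{2p-\varepsilon}$ would beat exhaustive search for the satisfiability of branching programs. All our lower bounds hold when any two examples differ in at most three features. If three is replaced by two, both problems become fixed-parameter tractable.
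\end{abstract}

\section{Introduction}

A decision tree classifies an example by comparing its features with thresholds, one at a time. Small trees are preferred because a person can read them, but finding a smallest tree for given data is NP-hard~\cite{HR,OS}. Parameterized complexity has been used to identify the properties of the data that make this task easier.

The input is a \emph{classification instance} (\CI) $E$, consisting of $n$ positive and negative examples over a set $F$ of $p$ integer-valued features. The problem \DTSO (resp., \DTDO) asks for a decision tree (\DT) of size at most $s$ (resp., depth at most $d$) that misclassifies at most $t$ examples, called \emph{outliers}. A further parameter is $\dm$, the largest number of features on which a positive and a negative example differ. Formal definitions appear in Section~\ref{S:prelim}.

The examples that reach a node of a \DT lie in a box. There are about $n^{2p}$ boxes, and each can be cut in about $n$ ways. Hence, for fixed $p$, dynamic programming solves both problems with exponent $2p+1$, however large the tree is. Without outliers, a bound on the tree reduces this to almost linear time~\cite{Kob}. Gahlawat and Zehavi~\cite{GZ} ask whether \DTSO and \DTDO are fixed-parameter tractable (\textsf{FPT}) parameterized by $s+|F|$ and $d+|F|$, that is, whether a bound on the tree makes the exponent independent of $p$ for arbitrary $t$. We study the quantitative form of their question: by how much can bounds on $s$, $d$ and $\dm$ lower the exponent $2p+1$?

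\medskip
\noindent\textbf{Previous Work.}
For $t=0$, the problems are \textsf{FPT} parameterized by $s+\dm$ and $d+\dm$, as shown by Eiben et al.~\cite{Eiben} following Ordyniak and Szeider~\cite{OS}. Also for $t=0$, Kobourov et al.~\cite{Kob} gave the $\OO(pn^{2p+1})$ dynamic program, an algorithm with running time $\OO((s^3p)^sn^{1+o(1)})$, and a reduction that excludes time $f(p)n^{o(p/\log p)}$ under the Exponential Time Hypothesis (\textsf{ETH}). Gahlawat and Zehavi~\cite{GZ} proved that \DTSO and \DTDO are W[1]-hard in $s$ and $d$ even if $\dm\le3$, and \textsf{FPT} in $s+\dm+t$ and $d+\dm+t$. Harviainen, Sommer and Sorge~\cite{HSS} extended the hardness in $s$ to $\dm=2$. Both reductions use an unbounded number of features. For variants in which the shape of the tree is prescribed, \cite{HSS} also proves W[1]-hardness in $s+p$ and excludes the exponent $o(s+p)$ under \textsf{ETH}. None of these bounds determines the leading constant of the exponent, and none gives a bound for a specific value of $p$. For the related problem of finding a single box of maximum weight, Backurs, Dikkala and Tzamos~\cite{BDT} gave a reduction from weighted clique that yields the exponent $p$.

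Several standard hypotheses, among them \textsf{ETH}, its strong version, and the hyperclique hypothesis, have recently been refuted by algebraic algorithms; see~\cite{Fischer} and the references therein. We use none of these three.

\medskip
\noindent\textbf{Our Contribution.}
Our first result needs no hypothesis. A \emph{pure dynamic program} is a $(\min,+)$ circuit that receives a weight for each example and returns the least total weight of outliers. The circuit may be tailored to the positions and labels of the examples. The dynamic program over boxes is of this kind, and we show that its exponent is optimal.

\begin{restatable}{theorem}{Pure}\label{th:pure}
For every $p\ge2$ and $\varepsilon>0$, there are a constant $d$ and arbitrarily large \CI{s} with $p$ features and $\dm\le3$ on which every pure dynamic program, whether for trees of depth at most $d$ or for trees of size at most $2^d-1$, has $\Omega(n^{2p+1-\varepsilon})$ gates.
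\end{restatable}

Thus, already for two features, the exponent is five. The same construction applies to combinatorial algorithms for the unweighted problems, and it answers the question of~\cite{GZ} negatively.

\begin{restatable}{theorem}{Comb}\label{th:comb}
Let $p\ge2$ and $\varepsilon>0$. Under the combinatorial clique hypothesis, there is no function $f$ such that a combinatorial algorithm solves \DTSO in time $f(s)n^{2p+1-\varepsilon}$, or \DTDO in time $f(d)n^{2p+1-\varepsilon}$, on \CI{s} with $p$ features and $\dm\le3$. Moreover, \DTSO and \DTDO are W[1]-hard parameterized by $s+|F|$ and $d+|F|$, respectively, even if $\dm\le3$.
\end{restatable}

For unrestricted algorithms, we reduce from the satisfiability of branching programs. These include CNF formulas with any number of clauses and, more generally, all De Morgan formulas.

\begin{restatable}{theorem}{General}\label{th:general}
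Let $p\ge2$ and $\varepsilon>0$. Suppose that, on \CI{s} with $p$ features and $\dm\le3$, \DTSO can be solved in time $s^{\OO(1)}n^{2p-\varepsilon}$ or \DTDO can be solved in time $2^{\OO(d)}n^{2p-1-\varepsilon}$. Then, for some $\eta>0$, the satisfiability of branching programs with $m$ variables and $S$ nodes can be decided in time $(2-\eta)^mS^{\OO(1)}$. In the first case, \textsc{3-SAT} can also be solved in time $(2-\eta)^w|\Phi|^{\OO(1)}$ for formulas $\Phi$ given with a path decomposition of width $w$.
\end{restatable}

The first conclusion would imply that $\mathsf{E}^{\mathsf{NP}}$ has no formulas of size $2^{o(m)}$~\cite{AHVW}. The second would refute the primal pathwidth hypothesis of Lampis~\cite{Lampis}. To our knowledge, neither algorithm is known.

We complement these bounds with two algorithms. The first is a direct application of fast monotone min-plus products~\cite{CDXZ}. It shows that Theorem~\ref{th:comb} cannot be extended to all algorithms, and that the bound for \DTSO in Theorem~\ref{th:general} is within $0.69$ of the best possible.

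\begin{restatable}{theorem}{Upper}\label{th:upper}
For fixed $p$, \DTSO and \DTDO have pure dynamic programs with $\OO(s^2n^{2p+1})$ and $\OO(dn^{2p+1})$ gates, and randomized algorithms with expected running times $\OO(s^2n^{2p+0.69})$ and $\OO(dn^{2p+0.69})$, respectively.
\end{restatable}

The second shows that the bound on $\dm$ cannot be lowered.

\begin{restatable}{theorem}{Two}\label{th:two}
If $\dm\le2$, then \DTSO and \DTDO are \textsf{FPT} parameterized by $s+|F|$ and $d+|F|$, respectively.
\end{restatable}

The main idea is to treat the $2p$ sides of a box as the registers of a machine. Shaving a slab off the box rewrites one register, and a short message passes from each cut to the next. In this way, all $2p$ sides store independent information, and no feature is reserved for bookkeeping. One further cut guesses a $(2p+1)$-th value.

Several ingredients have precedents. Replicating examples to constrain a small tree appears in~\cite{GZ}, and encoding edges by a few signed points appears in~\cite{BDT}. Spreading a clique over a pattern of bounded treewidth follows Marx~\cite{Marx} and Bringmann and Slusallek~\cite{BS}. The counting argument for circuits is that of Schnorr~\cite{Schnorr}, Jerrum and Snir~\cite{JS}, and Gashkov and Sergeev~\cite{GS}.

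\section{Preliminaries}\label{S:prelim}

We write $[k]=\{1,\dots,k\}$. The notation $\widetilde{\OO}$ hides polylogarithmic factors.

\medskip
\noindent\textbf{Classification Problems.}
We take $F=[p]$. A \CI is a finite set $E\subseteq\mathbb Z^p$, partitioned into positive and negative examples, and $n=|E|$. In particular, examples are not repeated. For points $a$ and $b$, let $\Delta(a,b)$ be the set of features on which they differ. Then $\dm$ is the maximum of $|\Delta(a,b)|$ over positive $a$ and negative $b$.

\medskip
\noindent\textbf{Decision Trees with Outliers.}
A \DT $T$ is a rooted binary tree whose leaves are labeled positive or negative. Every other node $v$ is a \emph{test}, with a feature $f(v)$ and a threshold. A point $e$ moves to the left child of $v$ if $e(f(v))$ is at most the threshold, and to the right child otherwise. It receives the label of the leaf that it reaches. The \emph{size} $|T|$ is the number of tests, and the \emph{depth} is the largest number of tests on a root-to-leaf path. We denote by $O(T,E)$ the set of examples that receive the wrong label.

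\begin{center}
\fbox{\parbox{0.94\textwidth}{\DTSO (resp., \DTDO)\\
\textbf{Input:} A \CI $E$ and integers $s$ (resp., $d$) and $t$.\\
\textbf{Question:} Does some \DT $T$ of size at most $s$ (resp., depth at most $d$) satisfy $|O(T,E)|\le t$?}}
\end{center}

\noindent\textbf{Pure Dynamic Programs.}
Fix a \CI $E$, and let $\mathcal T$ be the family of \DT{s} of size at most $s$, or of depth at most $d$. A \emph{pure dynamic program} (see~\cite{Jukna}) is a circuit with $\min$ and $+$ gates of fan-in two, whose inputs are real constants and variables $w_e$ for $e\in E$, and which computes
\[
\mathrm{opt}(w)=\min_{T\in\mathcal T}\sum_{e\in O(T,E)}w_e\qquad\text{for all }w\in\mathbb R_{\ge0}^E .
\]

\noindent\textbf{Clique and Satisfiability.}
The problem $k$-\textsc{Clique} asks whether a graph on $\nu$ vertices has $k$ pairwise adjacent vertices. It is W[1]-hard parameterized by $k$. The \emph{combinatorial clique hypothesis} (see~\cite{ABV}) states that for no $k\ge3$ and $\eta>0$ does a combinatorial algorithm solve it in time $\OO(\nu^{k-\eta})$. As usual, ``combinatorial'' is an informal term that excludes algebraic methods such as fast matrix multiplication. Our reductions only list and sort tuples.

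A \emph{branching program} is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Every non-sink node queries a Boolean variable and has one outgoing arc for each answer. The program is \emph{satisfiable} if some assignment leads from the start node to the accepting sink. A \emph{path decomposition} of width $w$ of a CNF formula is a sequence of sets (\emph{bags}) of at most $w+1$ variables each, such that every variable occurs in consecutive bags and the variables of every clause share a bag.

\section{Hardness for \DTSO and \DTDO}

We first turn constraints between adjacent cuts of a tree into a \CI. We then express computations by such constraints, and finally derive the lower bounds. Throughout, $p\ge2$.

\subsection{Construction}

\noindent\textbf{Skeletons.}
We plan the construction in the cube $(-1,1)^p$. The \emph{axis} is the set of points whose coordinates $2,\dots,p$ are zero. For each $j\in\{2,\dots,p\}$ and each sign, there is a \emph{page}, consisting of the points whose $j$-th coordinate has that sign and whose coordinates outside $\{1,j\}$ are zero. So there are $2p-2$ two-dimensional pages. We draw them with feature~1 increasing upwards. Accordingly, a test on feature~1 is \emph{horizontal} and has a \emph{lower} and an \emph{upper} child, and all other tests are \emph{vertical}. The words \emph{inner} and \emph{outer} refer to the distance from the axis.

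In a binary tree of tests, the \emph{box} of a node is the set of points of the cube that reach it. We always choose real thresholds that are nonzero and pairwise distinct, and that split the current box into two boxes with nonempty interiors. Only their order and signs will matter. A box is \emph{central} if it meets the axis, and \emph{lateral} otherwise.

A \emph{skeleton} is such a tree, with unlabeled leaves, in which vertical tests are applied only to central boxes. Thus a vertical test produces one central and one lateral box, and a lateral box meets exactly one page. In a given page, a test appears as a segment or not at all. A test $v$ \emph{abuts} an ancestor $u$ if, in some page, an end of the segment of $v$ lies on the segment of $u$. In this case, one of them is horizontal and the other is vertical.

\begin{lemma}\label{L:template}
Every skeleton with $\sigma\ge1$ tests and depth $h$ extends to a \DT $P$ such that:
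\begin{enumerate}
\item[(a)] for every test of $P$, the labels on its two sides differ along some part of its segment in some page;
\item[(b)] if a test $v$ of the skeleton abuts $u$, then the labels on the two sides of $v$ differ near the end that lies on $u$.
\end{enumerate}
We can ensure either that $|P|=\OO(\sigma)$, or that $P$ is a complete binary tree of depth $h+2$.
\end{lemma}
\begin{proof}
Split each lateral leaf by a vertical test on the feature of its page, and \emph{mark} the points of the inner half. Then replace each leaf by a complete binary tree of horizontal tests, of depth at least one. Taking depth one, or padding to total depth $h+2$, gives the two options. A leaf is positive if exactly one of the following holds: it is an upper child, or its points are marked.

We use two facts, each within a fixed page. First, in the box of any test of $P$, points close to the bottom reach a leaf that is a lower child, and points close to the top reach an upper child. Second, in the box of any node of the skeleton, points close to the outer side are unmarked; if the box is lateral, then points close to its inner side are marked. Indeed, such a point reaches a leaf of the skeleton that shares the side in question.

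Let $v$ be a horizontal test of the skeleton. A point just below $v$ reaches an upper child, and a point just above $v$ reaches a lower child. Near the outer end of $v$, both points are unmarked. Near an inner end that is not on the axis, both are marked. So their labels differ in each case.

Let $v$ be any vertical test of $P$, and take two points just on either side of $v$ near its bottom end. Both reach lower children. Exactly one of them is marked: by the second fact if $v$ belongs to the skeleton, and by definition otherwise. So their labels differ. The top end is symmetric.

Finally, let $v$ be an added horizontal test. Its box is entirely marked or entirely unmarked, and its children are both leaves or both tests. In either case, of two points just below and just above $v$, exactly one reaches an upper child.
\end{proof}

\noindent\textbf{Cells.}
Fix $P$ as in Lemma~\ref{L:template}, and let $s=|P|$. The thresholds of $P$ on a feature divide $(-1,1)$ into intervals. Number them in increasing order by consecutive integers, giving number $0$ to the interval that contains $0$. A \emph{cell} is a product of such intervals. We identify it with its vector $z\in\mathbb Z^p$ of numbers and write $P(z)$ for its label. For a test $v$, define $\mu(v)$ so that the threshold of $v$ separates the intervals $\mu(v)$ and $\mu(v)+1$. Distinct tests on the same feature have distinct values of $\mu$.

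By (a), every test $v$ of $P$ has two \emph{witness cells}. They meet a page, have different labels, have coordinates $\mu(v)$ and $\mu(v)+1$ on $f(v)$, and agree elsewhere.

If a test $v$ of the skeleton abuts $u$, then four \emph{corner cells} $z_{\alpha\beta}$, for $\alpha,\beta\in\{0,1\}$, surround the meeting point. The cell $z_{\alpha\beta}$ has coordinate $\mu(u)+\alpha$ on $f(u)$, coordinate $\mu(v)+\beta$ on $f(v)$, and zero elsewhere. Let $\alpha^*$ indicate the side of $u$ on which $v$ lies. Then
\begin{equation}\label{eq:corner}
P(z_{\alpha0})\ne P(z_{\alpha1})\quad\text{if and only if}\quad\alpha=\alpha^*.
\end{equation}
For $\alpha=\alpha^*$, this is (b). For $\alpha\neq\alpha^*$, the two cells do not reach $v$, and no other test distinguishes them.

\medskip
\noindent\textbf{Rectangle systems.}
A \emph{rectangle system} with domain $[M]$ on a skeleton consists of $c\ge1$ constraints. A \emph{constraint} specifies tests $u,v$ of the skeleton such that $v$ abuts $u$, and a nonempty list of pairwise disjoint integer rectangles $[a,b]\times[a',b']\subseteq[M]^2$. A \emph{solution} assigns a value $x_v\in[M]$ to each test that occurs in a constraint, so that for every constraint, $(x_u,x_v)$ lies in one of its rectangles. We say that the solution \emph{selects} these $c$ rectangles.

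\medskip
\noindent\textbf{The examples.}
Number the rectangles of all constraints by $1,\dots,R$, and set
\[
L=4R,\qquad W=(M+1)L,\qquad t=2R-c .
\]
Let $Z$ consist of two witness cells for each test of $P$ and the four corner cells of each constraint. The \CI $E$ has two kinds of examples.
\begin{enumerate}
\item For each $z\in Z$ and each \emph{offset} $r\in\{\pm1,\dots,\pm2R\}$, we add the \emph{anchor} $Wz+(r,0,\dots,0)$ with label $P(z)$.
\item Let rectangle number $\rho$ be $[a,b]\times[a',b']$, in a constraint on $u,v$. We add a \emph{quadruple} $Q_\rho=\{e_{\alpha\beta}:\alpha,\beta\in\{0,1\}\}$, where
\begin{align*}
e_{0\beta}(f(u))&=W\mu(u)+aL-\rho, & e_{1\beta}(f(u))&=W\mu(u)+bL+\rho,\\
e_{\alpha0}(f(v))&=W\mu(v)+a'L-\rho, & e_{\alpha1}(f(v))&=W\mu(v)+b'L+\rho,
\end{align*}
and all other coordinates are zero. The label of $e_{\alpha\beta}$ is $P(z_{\alpha^*\beta})$ if $\alpha=\alpha^*$, and the opposite of $P(z_{\alpha^*\beta})$ otherwise.
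\end{enumerate}

\subsection{Properties of the Construction}

\begin{observation}\label{O:basic}
The examples are distinct, $n=\OO((s+c)R)$, and $\dm\le3$.
\end{observation}
\begin{proof}
The anchors are distinct because $2R<W/2$, and each has only one coordinate that is not divisible by $L$. The four distinct members of $Q_\rho$ have two such coordinates, and their residues $\pm\rho$ modulo $L$ determine $\rho$. Next, $n=4R(|Z|+1)$ and $|Z|\le2s+4c$. Finally, every example is nonzero on at most one of the features $2,\dots,p$. Hence any two examples differ in at most three features.
\end{proof}

Given offsets $r^-<0<r^+$, define the \emph{window} of a test $v$ of $P$ by
\[
I_v=\begin{cases}
[\,W\mu(v)+r^+,\ W(\mu(v)+1)+r^-) & \text{if } f(v)=1,\\
[\,W\mu(v),\ W(\mu(v)+1)) & \text{otherwise.}
\end{cases}
\]
A \DT $T$ is \emph{aligned} if, for some offsets $r^-<0<r^+$, it correctly classifies all anchors with these offsets, and its tests are in bijection with those of $P$, where the test corresponding to $v$ has feature $f(v)$ and a threshold $\theta_v\in I_v$. We do not require that $T$ has the shape of $P$.

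\begin{lemma}\label{L:aligned}
If $|T|\le s$ and $|O(T,E)|\le t$, then $T$ is aligned.
\end{lemma}
\begin{proof}
Since $t<2R$, there are a negative offset $r^-$ and a positive offset $r^+$ for which no anchor is an outlier. Consider a test $v$ of $P$ and its witness cells. If $f(v)=1$, take the anchor of the lower cell with offset $r^+$ and the anchor of the upper cell with offset $r^-$. Otherwise, take both anchors with offset $r^+$. These two anchors differ only on $f(v)$, and $T$ gives them different labels. So $T$ has a test on $f(v)$ with a threshold in $I_v$. Windows on the same feature are disjoint, and there are $s$ windows in total. Hence $T$ has exactly one test in each window and no other test.
\end{proof}

An aligned tree \emph{hits} a rectangle $\rho$ of a constraint on $u,v$ if
\[
e_{00}(f(u))\le\theta_u<e_{11}(f(u))\quad\text{and}\quad e_{00}(f(v))\le\theta_v<e_{11}(f(v)),
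\]
where $e_{00},e_{11}\in Q_\rho$.

\begin{lemma}\label{L:quad}
An aligned tree $T$ has exactly one outlier in $Q_\rho$ if it hits $\rho$, and exactly two otherwise.
\end{lemma}
\begin{proof}
Let $e\in Q_\rho$. Let $\alpha'=0$ if $e(f(u))\le\theta_u$ and $\alpha'=1$ otherwise, and define $\beta'$ in the same way for $v$. We claim that $T$ labels $e$ with $P(z_{\alpha'\beta'})$. For any test $y$ of $P$, the anchor of a cell $z$ with offset $r^+$ is at most $\theta_y$ on $f(y)$ if and only if $z(f(y))\le\mu(y)$. The value $e(f(u))$ lies strictly between $W\mu(u)$ and $W(\mu(u)+1)$, the analogous statement holds for $v$, and the other coordinates of $e$ are zero. So every test of $T$ has the same outcome on $e$ as on the anchor of $z_{\alpha'\beta'}$ with offset $r^+$. This anchor is classified correctly, which proves the claim.

Call $\{e_{\alpha0},e_{\alpha1}\}$ \emph{pair $\alpha$}. Its members have opposite labels, so it contains exactly one outlier whenever $T$ labels them equally. By the claim and~\eqref{eq:corner}, $T$ labels them differently if and only if $\theta_v$ separates them and they lie on side $\alpha^*$ of $\theta_u$. In that event, the pair contains no outlier if $\alpha=\alpha^*$, and two outliers otherwise.

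If $\theta_v$ does not separate the members of the pairs, the total is therefore two. Suppose that it does. If both pairs lie on the same side of $\theta_u$, the total is $0+2$ or $1+1$. Otherwise $T$ hits $\rho$, each pair $\alpha$ lies on side $\alpha$, and the total is $0+1$.
\end{proof}

\begin{lemma}\label{L:system}
Every \DT $T$ with $|T|\le s$ has at least $t$ outliers. If it has exactly $t$, then it is aligned and hits precisely the rectangles selected by some solution. Conversely, for every solution, some aligned \DT with the shape of $P$ has exactly $t$ outliers and hits precisely the selected rectangles.
\end{lemma}
\begin{proof}
Suppose that $|T|\le s$ and $|O(T,E)|\le t$. By Lemma~\ref{L:aligned}, $T$ is aligned. Let $x_v$ be an integer nearest to $(\theta_v-W\mu(v))/L$. If $T$ hits a rectangle $\rho$ of a constraint on $u,v$, then $(x_u,x_v)$ lies in this rectangle, because $\rho\le L/4$. The rectangles of a constraint are disjoint, so $T$ hits at most one of them. By Lemma~\ref{L:quad}, $T$ has at least $2R-c=t$ outliers. Equality requires a hit in every constraint, and then $x$ is a solution.

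Conversely, let $x$ be a solution, and put $x_v=1$ for all remaining tests of $P$. Obtain $T$ from $P$ by giving each test $v$ the threshold $W\mu(v)+x_vL$. Since $2R<x_vL<W-2R$, every anchor follows the same path in $T$ as its cell does in $P$, and $T$ is aligned. It hits precisely the selected rectangles, so it has $t$ outliers by Lemma~\ref{L:quad}.
\end{proof}

\subsection{Simulating Register Programs}

A \emph{register program} has $2p$ registers with values in $[N]$, a \emph{state} in $[B]$, and a rooted tree of instructions, which is executed from the root downwards. There are two kinds of instructions.
\begin{enumerate}
\item A \emph{step} on register $i$ has at most one child and a list of \emph{transitions} $(q,a,q',a')$. To execute it, we choose a transition in which $q$ is the current state and $a$ is the content of register $i$, and replace these by $q'$ and $a'$.
\item A \emph{split} has two children. To execute it, we choose any $a'\in[N]$. The first child continues with register~2 set to $a'$, and the second with register~1 set to $a'$. Each child inherits the state and its other registers unchanged.
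\end{enumerate}
The program \emph{accepts} if the initial state, the initial register contents and all choices can be fixed so that every instruction is executed. Its \emph{load} $M$ is the maximum of $B^3$, $BN$, and the lengths of the transition lists.

\begin{lemma}\label{L:simulate}
Given a register program with $\ell$ instructions, height $h$ and load $M$, we can construct in time $s^{\OO(1)}\widetilde{\OO}(M)$ an instance $(E,s,t)$ of \DTSO with $p$ features, $\dm\le3$ and $n=\OO(s^2M)$, which is a Yes-instance if and only if the program accepts. We can ensure either of the following:
\begin{enumerate}
\item[(i)] $s=\OO(\ell+p)$;
\item[(ii)] $s=2^d-1$ with $d=\OO(h+p)$, and $(E,d,t)$ is an equivalent instance of \DTDO.
\end{enumerate}
The values $s$ and $d$ do not depend on $N$, $B$ or the transition lists.
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[gray!20] (0,0) rectangle (3,2.4);
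\draw (0,0) rectangle (4,2.4); \draw[dashed] (2,0)--(2,2.4);
\draw[very thick] (3,0)--(3,2.4) (3,1.2)--(4,1.2);
\node[left] at (3,0.5) {$v_\iota$}; \node[above] at (3.5,1.2) {$y_\iota$};
\node[right] at (4,0.5) {$v_\kappa$};
\begin{scope}[xshift=5.5cm]
\fill[gray!20] (0,0) rectangle (4,1.6);
\draw (0,0) rectangle (4,2.4); \draw[dashed] (2,0)--(2,2.4);
\draw[very thick] (0,1.6)--(4,1.6) (3,1.6)--(3,2.4);
\node[below] at (1,1.6) {$v_\iota$}; \node[right] at (3,2) {$y_\iota$};
\node[above] at (1,2.4) {$v_\kappa$};
\end{scope}
\begin{scope}[xshift=11cm]
\fill[gray!20] (0,0) rectangle (4,2.4);
\draw (0,0) rectangle (4,2.4); \draw[dashed] (2,0)--(2,2.4);
\draw[very thick] (0,1.2)--(4,1.2); \node[above] at (1,1.2) {$v_\iota$};
\end{scope}
\end{tikzpicture}
\caption{A vertical step, a horizontal step and a split, for $p=2$. The axis is dashed. Shaded boxes are passed to the next instructions.}
\label{fig:steps}
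\end{figure}

\begin{proof}
Call splits and steps on registers 1 and 2 \emph{horizontal}, and call the other steps \emph{vertical}. An \emph{idle} step has all transitions of the form $(q,a,q,a)$. We first prepend an idle step on every register. We then insert idle steps so that horizontal and vertical instructions alternate along every path.

\smallskip
\noindent\emph{The skeleton.} Number the sides of a central box so that side~1 is the bottom, side~2 is the top, and sides $3,\dots,2p$ are its outer sides in the $2p-2$ pages. Every instruction $\iota$ receives a central box, and the root receives the whole cube. See Figure~\ref{fig:steps}.

If $\iota$ is a step on register $i$, we cut its box by a test $v_\iota$ parallel to side $i$. For $i\ge3$, the cut is placed between that side and the axis. We then cut the slab between $v_\iota$ and side $i$ by a test $y_\iota$, which is horizontal if $v_\iota$ is vertical, and vertical (in any page) otherwise. The part of the box outside the slab is central, and it goes to the child of $\iota$, if there is one. If $\iota$ is a split, we cut its box by a horizontal test $v_\iota$. The lower part goes to the first child and the upper part to the second.

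Vertical tests are applied only to central boxes, so this is a skeleton. It has $\OO(\ell+p)$ tests and depth $\OO(h+p)$. By induction, side $i$ of the box of $\iota$ lies on $v_\kappa$, where $\kappa$ is the last instruction that set register $i$ on the way to $\iota$, if there is one. Hence, for a step $\iota$ on register $i$, the test $y_\iota$ abuts both $v_\iota$ and $v_\kappa$. Moreover, if $\pi$ is the parent of any instruction $\iota$, then a side of the box of $\iota$ lies on $v_\pi$. By alternation, $v_\iota$ abuts $v_\pi$.

\smallskip
\noindent\emph{The constraints.} For a step $\iota$, the values of $v_\iota$ are its transitions, and the values of $y_\iota$ are the elements of $[N]$. For a split $\iota$, the values of $v_\iota$ are the pairs $(q,a')$, each having old state and new state $q$ and written value $a'$. In both cases, we number the values of $v_\iota$ so that those with the same old state and the same new state are consecutive. We require:
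\begin{enumerate}
\item[(C1)] for each step $\iota$, the value of $y_\iota$ is the value read by $v_\iota$;
\item[(C2)] for each step $\iota$ for which $\kappa$ exists, the value of $y_\iota$ is the value written by $v_\kappa$;
\item[(C3)] for each instruction $\iota$ with a parent $\pi$, the old state of $v_\iota$ is the new state of $v_\pi$.
\end{enumerate}
A constraint (C1) or (C2) consists of one single-point rectangle for each value of $v_\iota$ or $v_\kappa$, respectively. A constraint (C3) consists of at most $B^3$ disjoint rectangles, one for each triple of successive states. If some constraint is empty, the program rejects and we output a trivial No-instance. Otherwise, we have a rectangle system with $c=\OO(\ell+p)$ and $R\le cM$.

Every register is first accessed before any split, and the value read at that step is its initial content. Constraints (C1) and (C2) say that every later step reads the value last written, and (C3) says that the state is passed on correctly. So the solutions are exactly the accepting executions.

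Now apply the construction with either option of Lemma~\ref{L:template}. Observation~\ref{O:basic} and Lemma~\ref{L:system} give the claims about \DTSO. In case (ii), $P$ is complete of depth $d$, and every tree of depth at most $d$ has size at most $s=2^d-1$. So Lemma~\ref{L:system} also gives the claim about \DTDO.
\end{proof}

\subsection{Lower Bound Proofs}

We may assume that $\varepsilon\le1$. We begin with a program for $k$-\textsc{Clique}.

\begin{lemma}\label{L:clique}
Let $g\ge2$ and $k=(2p+1)g$, and let $G$ be a graph on $[\nu]$, possibly with loops. There is a register program with $\OO(k^2)$ instructions and load $\nu^{g+1}$ that accepts if and only if there are $u_1,\dots,u_k\in[\nu]$ with $u_iu_j\in E(G)$ for all $i<j$.
\end{lemma}
\begin{proof}
Let $N=\nu^g$ and $B=\nu$. Divide $u_1,\dots,u_k$ into groups $X_0,\dots,X_{2p}$ of $g$ vertices each. For $i\in[2p]$, the group $X_i$ is the initial content of register $i$. The program has one split, which chooses $X_0$, and no step changes a register. Before the split and in its two branches, the registers contain, respectively,
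\[
(X_1,X_2,X_3,\dots,X_{2p}),\qquad (X_1,X_0,X_3,\dots,X_{2p}),\qquad (X_0,X_2,X_3,\dots,X_{2p}).
\]
So any two groups are present together in one of these three parts of the program. For each $i<j$, we place two consecutive steps in a part where $u_i$ and $u_j$ are both present. The first copies $u_i$ to the state. The second, the \emph{check} for $(i,j)$, has the transition $(q,a,q,a)$ whenever $q$ is adjacent to the vertex $u_j$ stored in $a$. Every step has at most $BN=\nu^{g+1}$ transitions, and $B^3\le\nu^{g+1}$.
\end{proof}

\Comb*
\begin{proof}
Choose an integer $g\ge2$ with $\varepsilon(g+1)\ge2p+2$, and let $k=(2p+1)g$. Lemmas~\ref{L:clique} and~\ref{L:simulate}(ii) reduce $k$-\textsc{Clique}, in time $\widetilde{\OO}(\nu^{g+1})$, to instances of both problems with constant $s$ and $d$ and with $n=\OO(\nu^{g+1})$. We have
\[
(g+1)(2p+1-\varepsilon)=k+2p+1-\varepsilon(g+1)\le k-1 .
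\]
So either algorithm would solve $k$-\textsc{Clique} combinatorially in time $\OO(\nu^{k-1})$.

For W[1]-hardness, add universal vertices to the graph, increasing $k$ accordingly, until $k=4p+2$ for some $p\ge2$. Then apply the same lemmas with $g=2$. The parameters $p$, $s$ and $d$ depend only on $k$, and the reduction takes time $f(k)\widetilde{\OO}(\nu^3)$ for a computable $f$.
\end{proof}

Next, we turn to pure dynamic programs. A set $\Sigma$ of vectors is a \emph{Sidon set} if, for $a,b,a',b'\in\Sigma$, the equation $a+b=a'+b'$ implies $a'\in\{a,b\}$. The following lemma is a form of the classical argument of~\cite{Schnorr,JS,GS}. We include a proof because we need it for linear images.

\begin{lemma}\label{L:sidon}
Let $\mathcal A$ be the set of indicator vectors of the sets $O(T,E)$, over the trees $T\in\mathcal T$ with the fewest outliers. Suppose that a linear map $\varphi$ sends $\mathcal A$ onto a Sidon set $\Sigma$ with $|\Sigma|\ge2$. Then every pure dynamic program for $E$ and $\mathcal T$ has at least $|\Sigma|/2$ gates.
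\end{lemma}
\begin{proof}
Assign to every node $\gamma$ of the circuit a finite set $A_\gamma\subseteq\mathbb Z_{\ge0}^E$. A variable gets its unit vector, and a constant gets the zero vector. A $\min$ gate gets the union of the sets of its inputs, and a $+$ gate gets their sumset. Then $\gamma$ computes $\min_{b\in A_\gamma}(\langle b,w\rangle+c_{\gamma,b})$ for some constants $c_{\gamma,b}$. Let $A$ be the set at the output. Since $\mathrm{opt}(xw)=x\,\mathrm{opt}(w)$ for $x>0$, letting $x\to\infty$ gives $\mathrm{opt}(w)=\min_{b\in A}\langle b,w\rangle$.

Let $A_\gamma^*$ consist of the vectors in $A_\gamma$ with the least coordinate sum. We claim that $A^*=\mathcal A$. Let $\tau$ be the least number of outliers. For $b\in A$, put weight $0$ on the support of $b$ and weight $1$ elsewhere. The optimum is then $0$, so this support contains $O(T,E)$ for some $T\in\mathcal T$. Hence $b$ has coordinate sum at least $\tau$, with equality only if $b\in\mathcal A$. Conversely, for $a\in\mathcal A$, put weight $1$ on the support of $a$ and weight $2$ elsewhere. Some $b\in A$ satisfies $\langle b,w\rangle=\tau$. This forces $b$ to have coordinate sum $\tau$ and support inside that of $a$, so $b=a$. The claim follows.

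Let $Y_\gamma=\varphi(A^*_\gamma)$. At a $+$ gate, this is the sumset of the corresponding sets of its inputs. At a $\min$ gate, it is one of those sets or their union. At the output, it is $\Sigma$.

Fix $x\in\Sigma$. We walk down from the output, maintaining a gate $\gamma$ and a vector $y$, initially zero, such that
\[
|Y_\gamma|\ge2\qquad\text{and}\qquad x\in y+Y_\gamma\subseteq\Sigma .
\]
At a $+$ gate with inputs $\alpha,\beta$, we may assume $|Y_\alpha|\ge2$. We write $x=y+y_\alpha+y_\beta$ with $y_\alpha\in Y_\alpha$ and $y_\beta\in Y_\beta$, add $y_\beta$ to $y$, and move to $\alpha$. At a $\min$ gate, we choose an input $\alpha$ with $Y_\alpha\subseteq Y_\gamma$ and $x\in y+Y_\alpha$. We move to $\alpha$ if $|Y_\alpha|\ge2$, and otherwise stop at the wire from $\alpha$ to $\gamma$. Variables and constants have singleton sets, so the walk does stop at such a wire.

This wire determines $y$. Indeed, take distinct $a,b\in Y_\gamma$. If also $y'+Y_\gamma\subseteq\Sigma$, then $(y+a)+(y'+b)=(y'+a)+(y+b)$, and the Sidon property gives $y'=y$. As $Y_\alpha$ is a singleton, the wire determines $x$ as well. So the circuit has at least $|\Sigma|$ wires.
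\end{proof}

\Pure*
\begin{proof}
Choose $g\ge2$ with $\varepsilon(g+1)\ge2p+1$, and let $k=(2p+1)g$. Apply Lemmas~\ref{L:clique} and~\ref{L:simulate}(ii) to the complete graph on $\nu\ge2$ vertices with all loops. Then $d$ is independent of $\nu$, we have $n=\Theta(\nu^{g+1})$, and every tuple $u\in[\nu]^k$ occurs in an accepting execution.

Consider vectors with coordinates indexed by $(i,j,a,b)$, where $1\le i<j\le k$ and $a,b\in[\nu]$. Let $\chi(u)$ have entry $1$ at each coordinate $(i,j,u_i,u_j)$, and $0$ elsewhere. These $\nu^k$ vectors form a Sidon set. Indeed, if $u''\notin\{u,u'\}$, then on some pair of indices $u''$ differs from both $u$ and $u'$. So $\chi(u'')$ is positive on a coordinate where $\chi(u)+\chi(u')$ is zero.

Let $\mathcal R$ be the set of rectangles in the constraints (C1) of the checks. A rectangle $\rho$ of the check for $(i,j)$ specifies a transition, and hence $u_i$ and $u_j$. Let $\chi_\rho$ be the unit vector of the coordinate $(i,j,u_i,u_j)$, and define the linear map
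\[
\varphi(b)=-\sum_{\rho\in\mathcal R}\Big(\sum_{e\in Q_\rho}b_e\Big)\chi_\rho .
\]
By Lemma~\ref{L:system}, in either family of trees the fewest outliers is $t$. Moreover, a tree with $t$ outliers hits precisely the rectangles of an accepting execution, and every accepting execution arises in this way. If the execution has tuple $u$, then by Lemma~\ref{L:quad}, $\varphi$ sends the indicator vector of the outliers to $\chi(u)-2\sum_{\rho\in\mathcal R}\chi_\rho$. Thus $\varphi(\mathcal A)$ is a translate of the Sidon set above. By Lemma~\ref{L:sidon}, the number of gates is at least
\[
\nu^k/2=\Omega\big(n^{(2p+1)g/(g+1)}\big)=\Omega(n^{2p+1-\varepsilon}).\qedhere
\]
\end{proof}

Finally, we use longer programs to treat unrestricted algorithms.

\General*
\begin{proof}
\emph{From branching programs to \DTSO.} Distribute the $m$ variables among the $2p$ registers, so that $N=2^{\lceil m/(2p)\rceil}$. The state is a node of the branching program. A \emph{round} consists of one step on each register. If the current node queries a variable stored in that register, the step follows the appropriate arc; otherwise, it does nothing. Each round advances at least once unless a sink has been reached.

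Our program sets the state to the start node, performs $S$ rounds, and requires that the state is the accepting sink. It accepts if and only if the branching program is satisfiable. It has $\OO(S)$ instructions and load at most $S^3N$. Lemma~\ref{L:simulate}(i) gives $s=\OO(S)$ and $n\le S^{\OO(1)}2^{m/(2p)}$. So the assumed algorithm decides satisfiability in time $S^{\OO(1)}2^{(1-\varepsilon/(2p))m}$.

\smallskip
\noindent\emph{From \textsc{3-SAT} to \DTSO.} Scanning the bags in order, greedily assign one of $w+1$ slots to each variable, so that variables in a common bag have different slots. Distribute the slots among the registers as single bits, so that $N=2^{\lceil(w+1)/(2p)\rceil}$. The program scans the bags. When a variable first appears, a step overwrites its slot with an arbitrary bit. Each clause is verified at a bag that contains its variables, using constantly many steps and states. This program accepts if and only if $\Phi$ is satisfiable, and it has $\OO(|\Phi|)$ instructions and load $\OO(N)$. By Lemma~\ref{L:simulate}(i), we obtain the running time $|\Phi|^{\OO(1)}2^{(1-\varepsilon/(2p))w}$.

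\smallskip
\noindent\emph{From branching programs to \DTDO.} Here we need a program of logarithmic height. Distribute the variables among the registers $2,\dots,2p$, so that $N=2^{\lceil m/(2p-1)\rceil}$, and let rounds use only these registers. Fix a constant $g$. We define subprograms $C_0,C_1,\dots$, each of which starts with a pair $(a,b)$ of nodes in the state. The subprogram $C_j$ will be executable if and only if registers 1 and 2 are equal and $2^j$ rounds lead from $a$ to $b$.

The subprogram $C_0$ compares registers 1 and 2 by passing their contents through the state in $g$ pieces of at most $\lceil(\log_2N)/g\rceil$ bits. It then performs one round from $a$ and compares the result with $b$. For $j\ge1$, the subprogram $C_j$ guesses a node $a'$ into the state and splits. The first branch runs $C_{j-1}$ on $(a,a')$, and the second runs $C_{j-1}$ on $(a',b)$. By induction, the first branch forces the value chosen by the split to equal the old content of register~1, and the second forces it to equal the old content of register~2. So both branches work on the same assignment as $C_j$, and $C_j$ has the stated property.

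We run $C_{\lceil\log_2S\rceil}$ on the start node and the accepting sink. The height is $\OO(\log S+g+p)$, and $B=\OO(S^3N^{1/g})$ states suffice. No step changes a register, so the load is at most $B^3N$. Lemma~\ref{L:simulate}(ii) gives $2^d\le S^{\OO(1)}$ and $n\le S^{\OO(1)}N^{1+3/g}$. The assumed algorithm thus takes time
\[
S^{\OO(1)}\,2^{(1+3/g)(1-\varepsilon/(2p-1))m},
\]
and the coefficient of $m$ is less than one when $g$ is large enough.
\end{proof}

\section{Algorithms for \DTSO and \DTDO}

\subsection{A Fixed Number of Features}

We combine the dynamic program of Kobourov et al.~\cite{Kob} with the following result, in which $\omega<2.373$ is the matrix multiplication exponent.

\begin{proposition}[{\cite[Theorem 1.1]{CDXZ}}]\label{P:minplus}
Let $A$ and $A'$ be $n\times n$ integer matrices, where $A'$ has nondecreasing rows and nonnegative entries bounded by $\OO(n)$. Their min-plus product can be computed in expected time $\widetilde{\OO}(n^{(3+\omega)/2})$.
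\end{proposition}

\Upper*
\begin{proof}
Replace the values of each feature by their ranks, and consider the $\OO(n^{2p})$ boxes $Q=\prod_{i\in[p]}(l_i,u_i]$ with integers $0\le l_i<u_i\le n$. Let $V_j(Q)$ be the least weight of outliers on $E\cap Q$ among trees of size at most $j$. Then $V_0(Q)$ is the smaller of the weights of the two classes in $Q$. For $j\ge1$, the value $V_j(Q)$ is the minimum of $V_0(Q)$ and all sums $V_{j'}(Q')+V_{j''}(Q'')$, where $j'+j''=j-1$ and a test cuts $Q$ into $Q'$ and $Q''$. For depth, take $j'=j''=j-1$ instead. This gives the pure dynamic programs.

Now let all weights be one. Fix a feature $i$ and the sides of $Q$ on the other features. Let $A_j[l,u]=V_j(Q)$ for $(l_i,u_i)=(l,u)$ if $l<u$, and let $A_j[l,u]=0$ otherwise. Enlarging a box cannot decrease $V_j$, so $A_j$ has nondecreasing rows and entries in $[0,n]$. For $l<u$, the minimum of $A_{j'}[l,x]+A_{j''}[x,u]$ over all $x$ includes every cut on feature $i$. The extra terms, with $x\le l$ or $x\ge u$, are at least $V_j(Q)$ by monotonicity, so they do not affect the recurrence. Hence $\OO(s^2n^{2p-2})$ min-plus products suffice for size, and $\OO(dn^{2p-2})$ suffice for depth. Proposition~\ref{P:minplus} completes the proof, since $(\omega-1)/2<0.69$.
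\end{proof}

\subsection{The Case $\dm\le2$}

We say that a class \emph{varies} on a feature if two of its examples differ there. We assume that both classes are nonempty, as otherwise a single leaf is optimal.

\begin{lemma}\label{L:star}
Suppose that $\dm\le2$ and that each class varies on more than $67$ features. Then there is a point $o$ such that $|\Delta(o,e)|\le1$ for all $e\in E$.
\end{lemma}
\begin{proof}
Call $o$ a \emph{hub} of a class if the class has four examples $e$ whose sets $\Delta(o,e)$ are distinct singletons. In this case, every example $a$ of the other class has $|\Delta(o,a)|\le3$. One of the four singletons avoids $\Delta(o,a)$, and so $|\Delta(o,a)|+1\le2$. The other class varies on at least four features, so $o$ is a hub of that class too, and the lemma follows. It remains to find a hub.

Fix a positive example $a$. Every positive example $a'$ has $|\Delta(a,a')|\le4$. The sets $\Delta(a,e)$, for negative $e$, have size at most two and cover at least $68$ features. If four of them are distinct singletons, then $a$ is a hub. Otherwise, those of size two form a graph $H$ with at least $65$ non-isolated vertices.

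The graph $H$ has no five disjoint edges. Indeed, for a positive $a'\ne a$, one of them would avoid $\Delta(a,a')$, and its negative example would differ from $a'$ in at least three features. So $H$ has a vertex cover of size at most $8$, and since $8+8\cdot7<65$, some feature $i$ has degree at least $8$.

Choose a positive $a'$ that differs from $a$ on a feature $j\ne i$. At least four neighbors $i'$ of $i$ lie outside $\Delta(a,a')$. For each of them, a negative example $e$ with $\Delta(a,e)=\{i,i'\}$ differs from $a'$ on both $i'$ and $j$, so $e(i)=a'(i)$. Therefore, replacing the $i$-th coordinate of $a$ by $a'(i)$ gives a hub.
\end{proof}

\Two*
\begin{proof}
Suppose first that one class, say the positive one, varies on at most $67$ features. Let $i$ be any other feature, and let $o_i$ be its value on the positive examples. A test on $i$ has a child that receives no positive example. Replace that child by a negative leaf, and move the threshold to $o_i$ if it is the right child, or to $o_i-1$ if it is the left child. This creates no outlier and increases neither size nor depth. So two thresholds suffice on each such feature, and the dynamic program of Theorem~\ref{th:upper} needs only $16^p n^{\OO(1)}$ boxes.

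Otherwise, by Lemma~\ref{L:star}, every example equals $o$ or lies on one of the $2p$ axis-parallel rays from $o$. Consider the path that $o$ follows in an optimal tree. Each test on this path cuts off an outer part, possibly empty, of what remains of one ray. We guess the sequence of these rays, the label of the last leaf and, for \DTSO, the sizes of the subtrees that hang off the path. For \DTDO, the depth available to each subtree is determined by its position. The number of guesses depends only on $s+p$ or $d+p$.

Given the guess, the rays can be optimized independently. On each ray, we choose a sequence of thresholds moving towards $o$, with repetitions allowed. The cost of an interval that is cut off is the optimum of a one-feature instance with the given size or depth, which is computable in polynomial time. The cost of the remaining interval is determined by the guessed label. A dynamic program over the most recent threshold finds the best sequence in polynomial time.
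\end{proof}

\section{Conclusion}

Without outliers, a decision tree of constant size on $p$ features can be learned in almost linear time. With outliers, and already for $\dm\le3$, the exponent $2p+1$ is optimal for pure dynamic programs and, conditionally, for combinatorial algorithms. In particular, the parameter $t$ in the algorithms of~\cite{GZ} cannot be replaced by $|F|$, unless $\mathsf{FPT}=\mathrm{W}[1]$. For $\dm\le2$, it can.

For unrestricted algorithms, our bounds are close but not tight. Unless the satisfiability algorithms in Theorem~\ref{th:general} exist, the infimum of all $c$ such that \DTSO can be solved in time $s^{\OO(1)}n^c$ lies between $2p$ and $2p+(\omega-1)/2$. For \DTDO, our lower bound is $2p-1$. Unlike Theorems~\ref{th:pure} and~\ref{th:comb}, these lower bounds use trees whose size grows with the input. For \DTSO, the remaining gap comes from the cost of the min-plus products.

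\medskip
\noindent\textbf{Question.} \emph{Can \DTSO with two features be solved in time $s^{\OO(1)}n^{4+o(1)}$?}

\end{document}
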